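\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{paralist}
\usepackage{hyperref}

\newcommand{\tbif}{\textbf{~~if~~}}
\newcommand{\tbprev}{\textbf{prev~}}
\newcommand{\p}[1]{\mathtt{#1}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\post}{\mathit{post}^*}
\newcommand{\pre}{\mathit{pre}^*}
\newcommand{\go}{\rightsquigarrow}

\begin{document}
\title{A Direct Proof for Sometimes Termination of Propositional Lazy-Bounded
Declarative Distributed Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sometimes termination of PLB-DDSs: a direct proof}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of Di Cosmo's theorem that sometimes termination of
lazy-bounded Declarative Distributed Systems with propositional messages is
decidable over unordered networks and undecidable over perfect ones. The Petri
net reachability theorem needed for the first half is proved as well. We take
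the bound on autonomous inputs to be given, and we count the values recorded by
choice rules as part of the bounded state. We show that decidability fails if
those values are not counted.
\end{abstract}

\section{Introduction}
In a Declarative Distributed System (DDS), the nodes of a network run a
Datalog-like program to update relational databases and to exchange facts.
Verification is undecidable in general, and decidable under bounds on the
databases and the channels~\cite{CML18}. Di Cosmo~\cite{DC} introduced
\emph{propositional lazy-bounded DDSs} (PLB-DDSs), whose channels are unbounded
but whose messages carry no data. He sketched a proof that \emph{sometimes
termination}, i.e., the existence of a run that empties all channels, is
decidable for them over unordered networks and undecidable over perfect
networks. We know of no other proof. Later work on unary messages proceeds
through coverability problems~\cite{ACDM24}, whereas emptiness of the channels
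is a reachability condition.

Both halves of that sketch pass through Communicating Finite State Machines
(CFSMs). For decidability, it starts from a known state bound, invokes an
abstraction theorem, splits each step by means of auxiliary states, and cites
the decidability of CFSM reachability. For undecidability, it simulates a CFSM
with three cooperating nodes and non-deterministic choice. We dispense with
CFSMs. Over unordered networks, a DDS step is a single Petri net transition,
which can be computed by deleting the part of the input that the step does not
use. Over perfect networks, one node with ten positive rules simulates any
two-counter machine.

The real difficulty of the first half is Petri net
reachability~\cite{Mayr84,Kos82}, and it cannot be avoided
(Remark~\ref{rem:hard}). In~\cite{DC} it lies inside the cited CFSM result.
Here we prove it, by shortening Leroux's proof via inductive
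invariants~\cite{Ler11,Ler12}. That proof shows that certain cones are
definable in linear rational arithmetic, approximates reachability sets using
the closures of those cones, and analyzes how the approximations intersect. The
recent variant~\cite{BLS26} also relies on the definability theorem. We read
the approximation off a system of linear equations, and replace the geometry by
a short calculation (Lemma~\ref{lem:meet}).

The remaining ideas are borrowed. The order on runs is due to
Jan\v{c}ar~\cite{Jan90} and Leroux, and the detour~\eqref{eq:detour} and the
induction on dimension are Leroux's~\cite{Ler11,Ler12}. The finite graphs
attached to a run appear in~\cite{Ler11,LS15}, the way we pump them goes back
to~\cite{Kos82,Lam92}, and properties close to~\eqref{eq:star} appear
in~\cite{Hau90,GRE23}. Treating bounded databases up to
renaming~\cite{BCDDM13,BLP14}, treating pending messages as
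tokens~\cite{GM12}, and using a queue as a circular memory are all standard.

Section~\ref{sec:prel} fixes the definitions. Section~\ref{sec:main} states the
theorem and gives both reductions; for a reader who grants Petri net
reachability, that is the entire proof. Section~\ref{sec:nets} proves the
reachability theorem, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prel}
\subsection{Declarative Distributed Systems}
We use the model of~\cite{DC}. A DDS consists of a finite undirected network
with a self-loop at each node, of input, transport, and state signatures, of a
D2C program shared by the nodes, and of an initial state database $D_0$.
Databases (DBs) are finite sets of facts over a countable set of constants.
Each state-DB also holds the read-only relations $\p{my\_name}$ and
$\p{my\_neighbor}$. A rule has the form
\[
H \tbif L_1,\dots,L_k,\ \tbprev L_{k+1},\dots,L_m,\ C,
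\]
where $H$ is a state or transport atom, the $L_i$ are literals, and $C$ lists
inequalities. A transport atom $t@x$ names its sender $x$ in a body and its
recipient $x$ in a head. Negation is stratified, and rules are \emph{safe}:
every variable occurs in a positive body literal. A rule $R$ may also contain
one atom $\p{choice}(X,Y)$, with $X$ possibly absent. As in~\cite{SZ90}, this
abbreviates rules that record in an auxiliary relation $\p{chosen}_R$ one value
of $Y$ for each value of $X$. Since it is derived and is not a message, we
treat $\p{chosen}_R$ as a state relation (see Remark~\ref{rem:choice}).

\paragraph{DDS formal semantics.}
Let a node with state-DB $S$ and input-DB $I$ receive $t$ from node $s$. It
builds its next state-DB, starting from the read-only facts, and a set of
outgoing messages. Input literals refer to $I$, transport literals to $t@s$,
literals under \textbf{prev} to $S$, and all others to the DB under
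construction. Applying a ground instance of a rule $R$ adds its head, unless
that is a message to a non-neighbor. If the instance contains
$\p{choice}(x,y)$, it also adds $\p{chosen}_R(x,y)$. The instance is
\emph{applicable} if
\begin{inparaenum}[(1)]
\item its literals and inequalities hold,
\item its choice, if any, conflicts with no fact $\p{chosen}_R(x,y')$,
$y'\neq y$, and
\item it adds something new.
\end{inparaenum}
An \emph{evaluation} on $(S,I,t@s)$ is a sequence of instances obtained by
applying an applicable instance of least stratum, for as long as there is one.
This is the operational form of the stable model semantics~\cite{GPZ01}: no
application invalidates an earlier one, so the outcome is stable, and every
stable model can be derived stratum by stratum.

A \emph{configuration} gives a state-DB to each node and a content to each
directed channel. Contents are queues in \emph{perfect} networks and multisets
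in \emph{unordered} ones. Initially each node holds $D_0$, each self-loop holds
the message $\p{start}$, and the other channels are empty. In a \emph{step}, a
node removes one message from an incoming channel, performs an evaluation,
adopts the new state-DB, and sends the outgoing messages in an arbitrary order.
The input is empty under the \emph{closed} policy, arbitrary at each step under
the \emph{interactive} policy, and selected once at startup under the
\emph{autonomous} policy.

\paragraph{Sometimes termination.}
A DDS \emph{sometimes terminates} if a configuration with all channels empty is
reachable.

\subsection{Petri nets and semilinear sets}
A \emph{Petri net} with $d$ places is a finite set of \emph{transitions}
$(p,q)\in\N^d\times\N^d$. Firing $(p,q)$ is a step $p+x\to q+x$ between
\emph{markings}, for any $x\in\N^d$, and its \emph{effect} is $q-p$. Thus a run
remains a run when a vector of $\N^d$ is added to all its markings. We write
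$\post(A)$ for the set of markings reachable from $A$, and $\pre(B)$ for the
set of those that can reach $B$.

A \emph{monoid} is a set of integer vectors that contains $0$ and is closed
under addition. A \emph{linear} set is a set $c+E$ with $c\in\N^d$ and
$E\subseteq\N^d$ a finitely generated monoid. A \emph{semilinear} set is a
finite union of linear sets. We use three classical facts.
\begin{itemize}
\item (Dickson, Higman~\cite{Hig52}.) Well-quasi-orders (wqos) are closed under
finite products and under forming finite words, ordered by embedding. In
particular $(\N^d,\le)$ is a wqo. By comparing coefficients, so is each linear
set $c+E$, with $x$ below $y$ when $y-x\in E$.
\item (Gordan.) The solutions in natural numbers of a homogeneous system of
linear equations with integer coefficients form a finitely generated monoid.
\item (Presburger, Ginsburg and Spanier~\cite{GS66}.) The semilinear sets are,
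effectively, the sets first-order definable in $(\N,+)$, whose theory is
decidable.
\end{itemize}

\section{Lazy-bounded DDSs and Petri nets}\label{sec:main}
A DDS is \emph{state-bounded} if, for some $b$, no reachable state-DB mentions
more than $b$ constants. It is \emph{input-bounded} if only inputs with at most
a specified number of constants are admitted. A \emph{PLB-DDS} has a
propositional transport signature and is
\begin{inparaenum}[(1)]
\item closed, or
\item interactive and state-bounded, or
\item autonomous, state-bounded, and input-bounded.
\end{inparaenum}

\begin{theorem}[\cite{DC}]\label{thm:main}
For PLB-DDSs as defined above, with recorded choices counted in the state,
sometimes termination is
\begin{enumerate}
\item decidable over unordered networks, even if the state bound is not given;
\item undecidable over perfect networks, even for one node, no input, and a
fixed program without negation or choice.
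\end{enumerate}
\end{theorem}

The first part uses the following theorem, proved in Section~\ref{sec:nets}.

\begin{theorem}[\cite{Mayr84,Kos82}]\label{thm:nets}
Given a Petri net and semilinear sets $A$ and $B$, it is decidable whether
some run leads from $A$ to $B$.
\end{theorem}

\paragraph{Decidability over unordered networks.}
Consider first the interactive policy. Call a constant \emph{fixed} if it names
a node or occurs in the program or in $D_0$. Inputs may be arbitrarily large,
but a short evaluation needs only a small one.

\begin{lemma}\label{lem:input}
Let $e$ be a prefix of an evaluation on $(S,I,t@s)$. Let $K$ consist of the
fixed constants and those occurring in $S$ or $e$, and let $I'$ be the set of
facts of $I$ over $K$. Then $e$ is a prefix of an evaluation on $(S,I',t@s)$.
If $e$ is a whole evaluation for $I$, it is one for $I'$.
\end{lemma}
\begin{proof}
By safety, at each point of $e$ an instance applicable under $I'$ mentions only
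constants of $K$. Moreover, $I$ and $I'$ agree on all literals over $K$. So the
instances applicable under $I'$ are exactly the instances over $K$ applicable
under $I$. Both claims follow.\qed
\end{proof}

A \emph{renaming} permutes the non-fixed constants; let $[S]$ be the class of
$S$ under renaming. For $\ell\in\N$ we define a net $T_\ell$. It has a place
$(s,n,t)$ for each channel $(s,n)$ and message $t$. It has a place $(n,[S])$
for each node $n$ and each state-DB $S$ of $n$ with at most $2\ell+|D_0|$ facts
besides the read-only ones. There are finitely many such classes. Each
evaluation by $n$ on $(S,I,t@s)$ of length at most $\ell$, with new state-DB
$S'$, gives a transition. It takes a token from each of $(n,[S])$ and
$(s,n,t)$, puts a token on $(n,[S'])$, and puts a token on $(n,r,t')$ for each
outgoing message $t'@r$. A marking is \emph{critical} if it has tokens on
places $(n,[S])$ and $(s,n,t)$ such that, for some $I$, an evaluation on
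$(S,I,t@s)$ is longer than $\ell$.

The net and its semilinear set of critical markings are computable. Indeed, let
each rule have at most $v$ variables. By Lemma~\ref{lem:input}, it suffices to
try inputs with at most $(\ell+1)v$ constants besides the fixed ones and those
of $S$, and the names of these extra constants are immaterial.

The \emph{image} of a configuration has one token for the state class of each
node and one for each pending message. A renaming turns evaluations into
evaluations of the same length and, as messages carry no data, with the same
messages. Hence the successors of an image are exactly the images of the
successors obtained by evaluations of length at most $\ell$. By induction,
every marking reachable from the initial image is the image of a reachable
configuration. If no critical marking is reachable, then conversely every
reachable configuration has a reachable image.

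Each instance in an evaluation adds a state fact or one of finitely many
messages. So state-boundedness bounds the length of all evaluations from
reachable configurations, and for large $\ell$ no critical marking is
reachable. Find such an $\ell$ by applying Theorem~\ref{thm:nets} to
$T_0,T_1,\dots$ in turn. Then apply it once more, to ask whether $T_\ell$ can
empty all the places $(s,n,t)$. This decides sometimes termination.

Under the closed and autonomous policies there are finitely many admissible
inputs up to renaming. For each of them, declare its constants fixed and use
the same procedure with that input alone. This proves part~1.\qed

\paragraph{Undecidability over perfect networks.}
A two-counter machine has finitely many instructions, each of one of the forms
\begin{inparaenum}[(1)]
\item increment counter $i$ and go to $q'$;
\item if counter $i$ is positive, decrement it and go to $q'$, else go to
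$q''$;
\item halt.
\end{inparaenum}
It is undecidable whether such a machine halts from its first instruction $q_0$
with both counters zero~\cite{Min67}.

Take one node and messages $\p m_0,\p m_1,\p m_2$. The value of counter
$i\in\{1,2\}$ is the number of copies of $\p m_i$ in the queue. The message
$\p m_0$ is a marker, and $\p{start}$ is treated as $\p m_0$. An entry
$\delta(p,i)=(p',O)$ of the following table means: in control state $p$, on
reading $\p m_i$, move to $p'$ and send $\p m_j$ for each $j\in O$.
\[
\begin{array}{l@{\quad}l}
q\text{ increments }i: & \delta(q,0)=(q',\{0,i\})\\
q\text{ tests }i: & \delta(q,0)=(\hat q,\{0\}),\ \
  \delta(\hat q,i)=(q',\emptyset),\ \ \delta(\hat q,0)=(q'',\{0\})\\
q\text{ halts}: & \delta(q,j)=(q,\emptyset)\text{ for }j=0,1,2\\
\text{all other cases}: & \delta(p,j)=(p,\{j\})
\end{array}
\]
Here $\hat q$ is a new control state. Let $D_0$ contain $\p{at}(q_0)$ and, for
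each entry, the facts $\p{next}(p,i,p')$ and $\p{out}(p,i,j)$ for $j\in O$. The
following program, where $i=0,1,2$, executes the table.
\[
\begin{array}{r@{}l}
\p{next(P,I,R)} \tbif & \tbprev \p{next(P,I,R)}.\\
\p{out(P,I,J)} \tbif & \tbprev \p{out(P,I,J)}.\\
\p{got}(0) \tbif & \p{start}@\p X.\\
\p{got}(i) \tbif & \p m_i@\p X.\\
\p{at(R)} \tbif & \p{got(I)},\ \tbprev \p{at(P)},\ \p{next(P,I,R)}.\\
\p m_i@\p X \tbif & \p{my\_name(X)},\ \p{got(I)},\ \tbprev \p{at(P)},\
  \p{out}(\p P,\p I,i).
\end{array}
\]
The input signature is empty, so this is a PLB-DDS under each policy.

Suppose the control state is a non-halting instruction and the queue holds one
marker and the two counters, in any order. The node rotates the queue until it
reads the marker. An increment then restores the marker and adds one $\p m_i$;
the sending order is irrelevant. A test sends the marker alone, so all other
messages are read before it returns. The node therefore deletes one $\p m_i$
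and moves to $q'$ if there is one, and moves to $q''$ otherwise. Thus every run
simulates the machine. The marker keeps the queue nonempty until a halt
instruction is reached, and then the queue drains. So the DDS sometimes
terminates if and only if the machine halts. This proves part~2.\qed

\medskip
The next two remarks are not needed for the proof.

\begin{remark}\label{rem:hard}
Part~1 implies Theorem~\ref{thm:nets}. Run the last construction, with any
number of counters, over an unordered channel, and let halt discard only the
marker. The marker can now overtake other messages, so a test may go to $q''$
whatever the counter value. This yields blocking decrements (take $q''=q$) and
non-deterministic jumps (increment a spare counter, test it, and begin the
second branch with a blocking decrement of it). Sometimes termination then asks
whether a vector addition system with states can halt with all counters zero,
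which is a standard equivalent of Petri net reachability.
\end{remark}

\begin{remark}\label{rem:choice}
It is not said explicitly in~\cite{DC} whether the state bound covers the
relations $\p{chosen}_R$. This makes no difference for $\p{choice}(Y)$, or for
closed and autonomous DDSs. For interactive DDSs, part~1 is false if they are
exempt. Indeed, finite satisfiability is undecidable for relational sentences
$\forall X\exists Y\forall Z\,\varphi$ with $\varphi$ free of quantifiers and
equality~\cite[Sect.~3.1]{BGG97}. Take one node with persistent facts
$\p{bool(0)}$ and $\p{bool(1)}$. Its input relations are $\p{dom}$, $\p r$, and
those of $\varphi$. Let $\psi$ range over the disjuncts of a disjunctive normal
form of $\neg\varphi$, and use the rules
\[
\begin{array}{r@{}l}
\p{pick(B)} \tbif & \p{dom(X),\ dom(Y),\ bool(B),\ r(X,Y,B),\ choice(X,B)}.\\
\p{bad} \tbif & \p{pick(0)}.\\
\p{bad} \tbif & \p{dom(X)},\ \neg\p{r(X,X,0)}.\\
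\p{bad} \tbif & \p{dom(X),\ dom(Y),\ dom(Z),\ r(X,Y,1)},\ \psi.\\
\p{ok} \tbif & \p{dom(X)},\ \neg\p{bad}.\\
\p{wake}@\p X \tbif & \p{my\_name(X)},\ \neg\p{ok}.
\end{array}
\]
Apart from $\p{chosen}_R$, the state mentions three constants. To derive
$\p{ok}$, each $x$ in $\p{dom}$ must make a choice and must choose $1$. That
requires a $y$ in $\p{dom}$ with $\p r(x,y,1)$, and hence with
$\varphi(x,y,z)$ for all $z$ in $\p{dom}$. Conversely, a finite model provides
such an input. So the DDS sometimes terminates exactly when the sentence has a
finite model.
\end{remark}

\section{Reachability in Petri nets}\label{sec:nets}
We show that unreachability is always witnessed by a semilinear invariant. The
first lemma approximates a reachability set by finitely many linear sets.

\begin{lemma}\label{lem:cover}
For semilinear $A$ and $D$, the set $\post(A)\cap D$ is a finite union of sets
$c+P$, with $P\subseteq\N^d$ a monoid. For each of them there are a finitely
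generated monoid $Q$ with $P\subseteq Q\subseteq\N^d$ and $c+Q\subseteq D$, and
a vector $z\in P$, such that
\begin{equation}\label{eq:star}
\forall q\in Q\ \ \exists m\in\N\ \ \forall N\in\N:\qquad mz+N(z+q)\in P.
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $A$ and $D=e+E$ are linear. We may even assume $A=\{a\}$,
after adding a transition $(0,p)$ for each generator $p$ of the monoid of $A$,
because such transitions can be moved to the start of any run.

\smallskip\noindent\emph{The monoid $P$.}
Fix a run $\rho$ of the form $a=c_0\to\dots\to c_n=c$ with $c\in D$. For
$x,y\in\N^d$, write $x\go_j y$ if $c_j+x\to^* c_j+y$. This relation is
reflexive and transitive. It is also additive: $x\go_j y$ and $x'\go_j y'$ give
$x+x'\go_j y+x'\go_j y+y'$. A \emph{chain} is a tuple $u$ of vectors of $\N^d$
with
\[
0=u_0\go_0 u_1\go_1\dots\go_n u_{n+1}\in E.
\]
Chains can be added, so their last entries form a monoid $P$. The runs
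witnessing a chain can be joined by the steps
$c_j+u_{j+1}\to c_{j+1}+u_{j+1}$, so $c+P\subseteq\post(A)\cap D$.

Finitely many $\rho$ suffice to cover $\post(A)\cap D$. Put a step $x\to y$
below all the steps $x+h\to y+h$ with $h\in\N^d$; this is a wqo, as there are
finitely many effects. Put $\rho$ below a run $\sigma$ from $a$ to $D$ if the
word of steps of $\rho$ embeds in that of $\sigma$, and $\sigma$ ends in $c+E$.
In that case the embedded steps cut $\sigma$ into runs witnessing a chain, so
$\sigma$ ends in $c+P$. By Higman's lemma this is a wqo, so every run from $a$
to $D$ is above one of finitely many.

\smallskip\noindent\emph{The monoid $Q$.}
A \emph{$j$-run} is any run from $c_j+u_j$ to $c_j+u_{j+1}$, for any chain $u$.
A place is \emph{$j$-bounded} if its values on all $j$-runs have a common
bound. Multiples of chains are chains, so $u_j$ and $u_{j+1}$ vanish on
$j$-bounded places. Restricting all markings and steps of $j$-runs to these
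places gives a finite graph $G_j$, with edges labeled by transitions. Each
$j$-run becomes a closed walk at the \emph{root}, the restriction of $c_j$. The
effect of a walk is the sum in $\mathbb Z^d$ of the effects of its labels.

Define \emph{pseudo-chains} like chains, but replace $u_j\go_j u_{j+1}$ by the
condition that $u_{j+1}-u_j$ is an $\N$-linear combination of effects of simple
cycles of $G_j$. By Gordan's lemma, their last entries form a finitely
generated monoid $Q\subseteq E$. Closed walks split into simple cycles, so
$P\subseteq Q$.

\smallskip\noindent\emph{The vector $z$.}
We take $z=z_{n+1}$ for a chain $(z_0,\dots,z_{n+1})$ such that, for all $j$,
\begin{itemize}
\item[(a)] $z_{j+1}-z_j$ is the effect of a closed walk at the root that visits
every vertex of $G_j$;
\item[(b)] $z_j\go_j w_j\go_j z_{j+1}$ for some $w_j\in\N^d$ that is positive
on every place that is not $j$-bounded.
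\end{itemize}
When chains are added, their closed walks concatenate and their intermediate
vectors add; any chain $u$ has the intermediate vector $u_j$. So it suffices to
find a chain for one $j$ and one vertex, or one place, at a time. For a vertex,
it exists by the definition of $G_j$. If a place $i$ is not $j$-bounded,
Dickson's lemma gives markings $x$ and $x+h$ on $j$-runs, with $h\in\N^d$ and
$h(i)>0$. Thus there are chains $u,v$ with
\[
c_j+u_j\to^* x\to^* c_j+u_{j+1}
\qquad\text{and}\qquad
c_j+v_j\to^* x+h\to^* c_j+v_{j+1}.
\]
Using these four runs in the order third, second, first, fourth, we get
\begin{equation}\label{eq:detour}
\begin{aligned}
c_j+u_j+v_j &\to^* x+h+u_j \to^* c_j+(u_j+h+u_{j+1})\\
&\to^* x+h+u_{j+1} \to^* c_j+u_{j+1}+v_{j+1}.
\end{aligned}
\end{equation}
So the chain $u+v$ has the intermediate vector $u_j+h+u_{j+1}$, which is
positive on place $i$.

\smallskip\noindent\emph{Proof of~\eqref{eq:star}.}
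Let $u$ be a pseudo-chain ending in $q$, and put $v_j=z_j+u_j$. Splicing simple
cycles into the walk of (a) gives a closed walk at the root of $G_j$ with
effect $v_{j+1}-v_j$. For $m$ large enough, and all $j$, its labels can be
fired from $c_j+mw_j+v_j$. Indeed, the $j$-bounded places have enough tokens
because edges of $G_j$ come from actual steps, and each other place starts with
at least $m$ tokens. So $mw_j+v_j\go_j mw_j+v_{j+1}$. Using this $N$ times,
between the two halves of (b), gives
\[
mz_j+Nv_j\ \go_j\ mw_j+Nv_j\ \go_j\ mw_j+Nv_{j+1}\ \go_j\ mz_{j+1}+Nv_{j+1}.
\]
Hence $(mz_j+Nv_j)_j$ is a chain, and it ends in $mz+N(z+q)$.\qed
\end{proof}

For $X\subseteq\N^d$, let $\dim X$ be the least $k$ such that finitely many
affine subspaces of $\mathbb Q^d$ of dimension at most $k$ cover $X$, with
$\dim\emptyset=-1$. The dimension of a finite union is the largest dimension of
its members. If a monoid $P\subseteq\N^d$ spans a space with basis
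$p_1,\dots,p_k\in P$, then $c+P$ and its linear subset
$c+\N p_1+\dots+\N p_k$ both have dimension $k$, because finitely many
hyperplanes cannot cover $\N^k$. Consequently,
\begin{equation}\label{eq:dim}
\begin{array}{c}
\text{a nonempty finite union of translates of monoids in $\N^d$}\\
\text{contains a linear set of the same dimension.}
\end{array}
\end{equation}
The second lemma says that the approximation of $P$ by $Q$ is tight.

\begin{lemma}\label{lem:meet}
In Lemma~\ref{lem:cover}, $P$ meets every linear set $q+F\subseteq Q$ of
dimension $\dim Q$.
\end{lemma}
\begin{proof}
The monoids $F$ and $Q$ span the same space, so $kz+f\in F$ for some integer
$k\ge1$ and some $f\in F$. The wqo on $Q$, applied to $q,q+f,q+2f,\dots$, shows
that a positive multiple of $f$ lies in $Q$. Scaling $k$ and $f$, we may assume
$f\in Q$. By~\eqref{eq:star} and $z\in P$, there is an $m$ such that $P$
contains $mz+(z+q)$, and $mz+N(z+2f)$ for all $N$. Adding these and further
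copies of $z$, we get
\[
q+2Nf+Mz\in P\qquad\text{whenever } M\ge N+2m+1.
\]
For $N=2m+1$ and $M=2Nk$, this vector is $q+2N(kz+f)\in q+F$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:nets}]
Suppose that no run leads from $A$ to $B$. Enlarge $A$ and $B$, keeping them
semilinear and keeping this property, so that the \emph{gap}
$D=\N^d\setminus(A\cup B)$ has the least possible dimension $k$. We claim that
$D$ is empty.

Assume $k\ge0$. Apply Lemma~\ref{lem:cover} to $\post(A)\cap D$, and let
$U\subseteq D$ be the union of the sets $c+Q$. Then no run leads from $A$ to
$B'=B\cup(D\setminus U)$. Let $Y=\pre(B')\cap U$. By Lemma~\ref{lem:cover} for
the reversed net, $Y$ is a finite union of translates of monoids.

If $\dim Y=k$, then by~\eqref{eq:dim} $Y$ contains a linear set $L$ of
dimension $k$. One of the semilinear sets $L\cap(c+Q)$ has dimension $k$, so it
too contains a linear set of dimension $k$. Since $\dim Q\le\dim D=k$,
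Lemma~\ref{lem:meet} shows that this set meets $c+P$. A common point is
reachable from $A$ and can reach $B'$, which is impossible.

So $Y$ lies in a finite union $H$ of affine subspaces of dimension less than
$k$. The set $A'=A\cup(U\setminus H)$ is semilinear, and no run leads from $A'$
to $B'$. Their gap $U\cap H$ has dimension less than $k$. This contradiction
proves the claim.

The enlarged $A$ is thus the complement of the enlarged $B$, so it is closed
under steps. For the original sets, we have shown that either some run leads
from $A$ to $B$, or some semilinear set contains $A$, avoids $B$, and is closed
under steps. The two cases exclude each other, and the last three properties
can be checked in Presburger arithmetic. Enumerating runs and semilinear sets
in parallel decides which case holds.\qed
\end{proof}

\section{Conclusions}\label{sec:conc}
We have derived both halves of Di Cosmo's theorem from the DDS semantics. The
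only external tools are the lemmas of Dickson, Higman, and Gordan, the basic
theory of Presburger arithmetic, and the undecidability of halting for
two-counter machines. The decision procedure need not know the state bound, but
for interactive inputs that bound must cover the recorded choices. Since the
procedure searches for an invariant, it gives no complexity estimate.

\end{document}
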